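\documentclass[preprint,12pt,number]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\begin{frontmatter}

\title{A finite-dimensional proof of the Extended Argmin-Theorem for nets of multivariate c\`adl\`ag processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ferger and Rosar showed that the minimizers of finitely many nets of multivariate c\`adl\`ag processes converge jointly in distribution to a product of random closed sets. We give a short proof of their theorem, in which the Portmanteau theorem is applied directly to the finite-dimensional distributions. This is possible because every compact subset of the Skorokhod space is a decreasing limit of cylinders with closed bases. The proof needs no functional limit theorem, no compactness theorem for measures and no hyperspace topology.
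\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\xi_n$ minimize a stochastic process $X_n$, and let $X_n$ converge in distribution to $X$. An Argmin-theorem describes the asymptotic law of $\xi_n$ through the set $A(X)$ of minimizers of $X$. The classical results of Kim and Pollard (1990) \cite{KP} and van der Vaart and Wellner (1996) \cite{VW} concern locally uniform convergence and a limit with a single minimizer $\xi$. For tight $(\xi_n)$ and suitably regular paths of $X$ they give $\xi_n \to \xi$ in distribution.

Regression with jumps leads to compound Poisson limits, which are minimal on whole intervals. For this situation Ferger (2004) \cite{F04} bounds the distribution function of $\xi_n$ asymptotically by those of the smallest and the largest point of $A(X)$. Seijo and Sen (2011) \cite{SS} obtain convergence of the extreme minimizers themselves when certain jump processes converge as well. Ferger (2015) \cite{F15} treats $A(X)$ as a random closed set. He proves that convergence in the Skorokhod space $D(\R^d)$ and stochastic boundedness of $(\xi_n)$ imply
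\[
\limsup_{n} \PP(\xi_n \in F) \le \PP(A(X) \cap F \neq \emptyset) \quad \text{for closed } F \subseteq \R^d.
\]

The Extended Argmin-Theorem of Ferger and Rosar (2025) \cite[Theorem 3]{FR} deals with minimizers $\xi_{\alpha,j}$ of $k$ nets $(X_\alpha^{(j)})$, together with a further variable $\sigma_\alpha$. Its hypotheses are tightness, convergence of the finite-dimensional distributions and stochastic boundedness. Its conclusions are
\begin{align}
\limsup_\alpha \PP(\xi_{\alpha,j} \in F_j \ \forall j,\ \sigma_\alpha \in B)
&\le \PP\big(A(X^{(j)}) \cap F_j \neq \emptyset \ \forall j,\ \sigma \in B\big), \label{upper}\\
\liminf_\alpha \PP(\xi_{\alpha,j} \in G_j \ \forall j,\ \sigma_\alpha \in B)
&\ge \PP\big(A(X^{(j)}) \subseteq G_j \ \forall j,\ \sigma \in B\big) \label{lower}
\end{align}
for closed $F_j$, open $G_j$ and $\sigma$-continuity sets $B$.

The proof in \cite{FR} first establishes a joint functional limit theorem. This takes Prokhorov's theorem, an extraction of subnets, and a separating class to identify their limits. The convergence is then carried over to a product of hyperspaces by a continuity theorem from \cite{F15}, and the Portmanteau theorem is applied in that non-Hausdorff space.

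In this paper we bypass these steps. Up to an event of small probability, $\xi_{\alpha,j} \in F_j$ forces $X_\alpha^{(j)}$ into a compact set of functions, each of which has a minimizer in $F_j$ (Lemma \ref{closed}). A compact set is a decreasing limit of cylinders with closed bases (Lemma \ref{cylinder}). The finite-dimensional distributions therefore suffice: the cylinders give \eqref{upper} and their complements give \eqref{lower}. Apart from the basic description of $D(\R^d)$, the only result we quote is the Portmanteau theorem in metric spaces.

Several ingredients have a history. The pattern of truncation, inclusion of events and Portmanteau theorem is that of \cite[Theorem 3.2.2]{VW}. Lemma \ref{closed} is equivalent to the continuity theorem of Ferger \cite{F15}; we prove it by the usual argument for epi-convergence, see Rockafellar and Wets (1998) \cite[Chapter 7]{RW}. Approximating closed sets by cylinders is standard in $\R^{\mathbb N}$. Using tightness to transfer bounds from one topology to another is familiar from the inverse contraction principle, see Dembo and Zeitouni (1998) \cite[Section 4.2]{DZ}. Finally, right-continuity is known to make any dense set of times sufficient for identifying a Skorokhod limit, see Tops{\o}e (1969) \cite{T} and Ethier and Kurtz (1986) \cite[Theorem 3.7.8]{EK}. Our contribution is to combine these ideas, through Lemma \ref{cylinder}, into a direct proof of \eqref{upper} and \eqref{lower}.

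\section{The Extended Argmin-Theorem}

We work in the setting of \cite{FR} and write $|\cdot|$ for the maximum norm. A point $t$ divides $\R^d$ into the $2^d$ quadrants $\{u : u_i R_i t_i \ \forall i\}$, $R \in \{<,\ge\}^d$. A function $f:\R^d \to \R$ belongs to $D = D(\R^d)$ if at every $t$ it has a finite limit $f(t+R)$ within each quadrant and is \emph{continuous from above}, that is, $f(t+R)=f(t)$ for $R=(\ge,\ldots,\ge)$. Its set of minimizers is
\[
A(f) := \{t \in \R^d : \min_R f(t+R) = \inf f\}.
\]
Every sequence has infinitely many terms in one of the quadrants at $x$, and so
\begin{equation}\label{A}
x \in A(f) \iff f(y_n) \to \inf f \ \text{ for some sequence } y_n \to x.
\end{equation}

The space $D$ carries the Skorokhod metric, see Lagodowski and Rychlik (1986) \cite{LR} and Ferger \cite{F15}. We use two of its basic properties. First, the projections $\pi_t(f):=f(t)$ are Borel measurable. Second, if $f_n \to f$ in $D$, then there are homeomorphisms $\lambda_n$ of $\R^d$, the time changes, with
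\begin{equation}\label{time}
\sup_t |\lambda_n(t)-t| \to 0 \quad\text{and}\quad f_n \circ \lambda_n \to f \ \text{ uniformly on bounded sets}.
\end{equation}
Taking $y_n := \lambda_n^{-1}(x_n)$, we see that
\begin{equation}\label{shift}
\text{for all } x_n \to x \text{ there are } y_n \to x \text{ with } f_n(x_n)-f(y_n) \to 0.
\end{equation}
For finite $T \subseteq \R^d$ put $\pi_T := (\pi_t)_{t \in T}$. For a random variable $X$ in $D$, let $T_X$ be the set of those $t$ for which $\pi_t$ is almost surely (a.s.) continuous at $X$.

The Portmanteau theorem \cite[Theorem 1.3.4]{VW} states that, for a net of random variables in a metric space, the following are equivalent: $Z_\alpha \xrightarrow{\mathcal L} Z$; $\limsup_\alpha \PP(Z_\alpha \in F) \le \PP(Z \in F)$ for all closed $F$; $\liminf_\alpha \PP(Z_\alpha \in G) \ge \PP(Z \in G)$ for all open $G$.

We begin with two deterministic lemmas.

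\begin{lemma}\label{closed}
If $C \subseteq \R^d$ is compact, then $H(C) := \{f \in D : A(f) \cap C \neq \emptyset\}$ is closed in $D$.
\end{lemma}

\begin{proof}
Let $f_n \to f$ with $f_n \in H(C)$. By \eqref{A} there are points $x_n$ within distance $1/n$ of $C$ such that $f_n(x_n) \le \inf f_n + 1/n$. Passing to a subsequence, we may assume $x_n \to x \in C$. Take $y_n \to x$ from \eqref{shift}. For every $t$,
\[
f(y_n) = f_n(x_n)+o(1) \le f_n(\lambda_n(t)) + o(1) = f(t)+o(1).
\]
Hence $f(y_n) \to \inf f$, and $x \in A(f)$ by \eqref{A}.
\end{proof}

Closed subsets of $\R^d$ are countable unions of compact ones, so the lemma also shows that the events on the right of \eqref{upper} and \eqref{lower} are measurable.

\begin{lemma}\label{cylinder}
Let $\{q_1,q_2,\ldots\}$ be dense in $\R^d$ and put $p_m := \pi_{\{q_1,\ldots,q_m\}}$. If $L \subseteq D$ is compact, then the cylinders
\[
L^{[m]} := p_m^{-1}\big(\,\overline{p_m(L)}\,\big)
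\]
decrease to $L$ as $m \to \infty$.
\end{lemma}

\begin{proof}
A function lies in $L^{[m]}$ exactly when members of $L$ approximate it arbitrarily well on $\{q_1,\ldots,q_m\}$. So the cylinders decrease and contain $L$. If $f$ lies in all of them, there are $f_n \in L$ with $f_n(q_i) \to f(q_i)$ for every $i$. By compactness we may assume that $f_n \to g \in L$ in $D$. It remains to show $f=g$.

Fix $t$ and $\varepsilon>0$. By continuity from above, $|f-f(t)| \le \varepsilon$ and $|g-g(t)| \le \varepsilon$ on some open cube $U=t+(0,\delta)^d$. Pick $q_i \in U$. By \eqref{shift} there are $y_n \to q_i$ with
\[
f(q_i) = \lim_n f_n(q_i) = \lim_n g(y_n).
\]
Eventually $y_n \in U$, so $f(q_i)$ is within $\varepsilon$ of both $f(t)$ and $g(t)$. Thus $f(t)=g(t)$.
\end{proof}

We can now prove Theorem 3 of \cite{FR}. The space $S$, which is complete and separable there, may be any metric space.

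\begin{theorem}\label{main}
For $1 \le j \le k$ let $(X_\alpha^{(j)})_{\alpha \in I}$ be a net of random variables in $D(\R^{d_j})$, let $X^{(j)}$ be a random variable in the same space, and let $\xi_{\alpha,j}$ be random vectors with $\xi_{\alpha,j} \in A(X_\alpha^{(j)})$ a.s. Let $\sigma_\alpha$ and $\sigma$ be random variables in a metric space $S$. Assume:
\begin{itemize}
\item[(i)] For every $j$ and $\eta>0$ there is a compact $K \subseteq D(\R^{d_j})$ such that $\limsup_\alpha \PP(X_\alpha^{(j)} \notin K) \le \eta$.
\item[(ii)] For all finite sets $T_j \subseteq T_{X^{(j)}}$,
\[
\big(\pi_{T_1}(X_\alpha^{(1)}),\ldots,\pi_{T_k}(X_\alpha^{(k)}),\sigma_\alpha\big)
\xrightarrow{\mathcal L}
\big(\pi_{T_1}(X^{(1)}),\ldots,\pi_{T_k}(X^{(k)}),\sigma\big).
\]
If $d_1=\cdots=d_k$, this is required only for $T_1=\cdots=T_k$.
\item[(iii)] $\lim_{a \to \infty}\limsup_\alpha \PP(\max_j |\xi_{\alpha,j}|>a)=0$.
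\end{itemize}
Then \eqref{upper} and \eqref{lower} hold for all closed $F_j \subseteq \R^{d_j}$, all open $G_j \subseteq \R^{d_j}$ and all Borel sets $B \subseteq S$ with $\PP(\sigma \in \partial B)=0$.
\end{theorem}

\begin{proof}
We treat both inequalities together by writing $G_j=\R^{d_j} \setminus F_j$. Fix $\eta>0$. By (i) and (iii) there are compact sets $K_j$ and a number $a$ such that the events
\[
E_\alpha := \{X_\alpha^{(j)} \in K_j \text{ and } |\xi_{\alpha,j}| \le a \ \forall j\}
\]
satisfy $\liminf_\alpha \PP(E_\alpha) \ge 1-\eta$. By Lemma \ref{closed} the sets
\[
L_j := K_j \cap H\big(F_j \cap [-a,a]^{d_j}\big)
\]
are compact. Form their cylinders $L_j^{[m]}$ from a dense sequence in $T_{X^{(j)}}$, using one sequence for all $j$ if the dimensions agree. Such sequences exist by Lemma \ref{dense} in the appendix. Almost surely on $E_\alpha$ we have, for each $j$ and $m$,
\begin{equation}\label{key}
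\xi_{\alpha,j} \in F_j \ \Longrightarrow\ X_\alpha^{(j)} \in L_j \subseteq L_j^{[m]}.
\end{equation}

The bases of the cylinders are closed. So \eqref{key} and the Portmanteau theorem, applied to (ii), give
\begin{align*}
\limsup_\alpha \PP(\xi_{\alpha,j} \in F_j \ \forall j,\ \sigma_\alpha \in B)
&\le \limsup_\alpha \PP\big(X_\alpha^{(j)} \in L_j^{[m]} \ \forall j,\ \sigma_\alpha \in \overline B\big)+\eta\\
&\le \PP\big(X^{(j)} \in L_j^{[m]} \ \forall j,\ \sigma \in \overline B\big)+\eta.
\end{align*}
The complements of the bases are open. So the contrapositive of \eqref{key} gives in the same way
\begin{align*}
\liminf_\alpha \PP(\xi_{\alpha,j} \in G_j \ \forall j,\ \sigma_\alpha \in B)
&\ge \liminf_\alpha \PP\big(X_\alpha^{(j)} \notin L_j^{[m]} \ \forall j,\ \sigma_\alpha \in B^\circ\big)-\eta\\
&\ge \PP\big(X^{(j)} \notin L_j^{[m]} \ \forall j,\ \sigma \in B^\circ\big)-\eta.
\end{align*}

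In the two final bounds, the closure $\overline B$ and the interior $B^\circ$ may be replaced by $B$, because $\PP(\sigma \in \partial B)=0$. Letting $m \to \infty$ replaces $L_j^{[m]}$ by $L_j$, by Lemma \ref{cylinder} and monotone convergence. Now $X^{(j)} \in L_j$ implies $A(X^{(j)}) \cap F_j \neq \emptyset$; equivalently, $A(X^{(j)}) \subseteq G_j$ implies $X^{(j)} \notin L_j$. Hence \eqref{upper} and \eqref{lower} hold up to $\eta$, which was arbitrary.
\end{proof}

The last sentence of (ii) is condition (ii*) of \cite{FR}. The version without $\sigma_\alpha$ is the case where $S$ is a single point.

\begin{remark}
Condition (i) holds for every tight family. It can be relaxed further to asymptotic tightness in the sense of \cite{VW}, which only asks that $\limsup_\alpha \PP(X_\alpha^{(j)} \notin K^\delta) \le \eta$ for every open $\delta$-neighbourhood $K^\delta$ of $K$. To see this, write $H_j := H(F_j \cap [-a,a]^{d_j})$, replace $K_j$ by $K_j^{1/m}$ in $E_\alpha$, and use the cylinders
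\[
p_m^{-1}\Big(\,\overline{p_m(K_j^{1/m} \cap H_j)}\,\Big)
\]
in place of $L_j^{[m]}$. Since $H_j$ is closed, every sequence $f_m \in K_j^{1/m} \cap H_j$ has a subsequence converging to a point of $L_j$. The proof of Lemma \ref{cylinder} therefore shows that these cylinders also decrease to $L_j$, and the two estimates are unchanged.
\end{remark}

For completeness we add the case of unique minimizers \cite[Corollary 5]{FR}. As in \cite{FR}, it follows by the standard argument for product spaces in Billingsley (1999) \cite[Section 2]{B}.

\begin{corollary}
In Theorem \ref{main}, let $S$ be separable and let $A(X^{(j)})=\{\xi_j\}$ a.s.\ for random vectors $\xi_1,\ldots,\xi_k$. Then
\[
Z_\alpha := (\xi_{\alpha,1},\ldots,\xi_{\alpha,k},\sigma_\alpha) \xrightarrow{\mathcal L} Z := (\xi_1,\ldots,\xi_k,\sigma).
\]
\end{corollary}

\begin{proof}
Let $E=B_1 \times \cdots \times B_k \times B$ be a product of continuity sets of the components of $Z$. Taking $F_j=\overline{B_j}$ in \eqref{upper} and $G_j=B_j^\circ$ in \eqref{lower} gives $\PP(Z_\alpha \in E) \to \PP(Z \in E)$. These products are stable under finite intersections, so inclusion--exclusion extends the convergence to their finite unions. By separability every open set $G$ is a countable union of such products. Hence $\liminf_\alpha \PP(Z_\alpha \in G) \ge \PP(Z \in G)$.
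\end{proof}

\appendix
\section{}

The following fact is known. In \cite{FR} it is deduced from the description of the discontinuities in Neuhaus (1971) \cite{N}. We give a direct proof by nested cubes, as in Baire's theorem.

\begin{lemma}\label{dense}
If $X^{(1)},\ldots,X^{(k)}$ are random variables in $D(\R^d)$, then $\bigcap_j T_{X^{(j)}}$ is dense in $\R^d$.
\end{lemma}

\begin{proof}
For non-empty open $U$ put $W(U) := \max_j \sup_{u,v \in U} |X^{(j)}(u)-X^{(j)}(v)|$. By continuity from above, the supremum can be taken over rational points, so $W(U)$ is measurable. For the same reason $W(u+(0,\delta)^d) \to 0$ as $\delta \downarrow 0$, for every $u$. Starting from any non-empty open $U_0$, we can therefore choose open cubes $U_n$ with
\[
\overline{U_n} \subseteq U_{n-1} \quad\text{and}\quad \PP(W(U_n)>1/n) \le 1/n.
\]
By compactness they have a common point $t \in U_0$. The variables $W(U_n)$ decrease and tend to $0$ in probability, hence a.s. So every $X^{(j)}$ is a.s.\ continuous at $t$. By \eqref{shift}, $\pi_t$ is continuous at each $f$ that is continuous at $t$. Thus $t \in \bigcap_j T_{X^{(j)}}$.
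\end{proof}

\end{document}
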